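# Tracing a Distilled Language Model to Colluding Accounts: Optimal Rates for Unbiased Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on watermarked text can inherit the watermark, and its provider may then hope to identify the account through which the text was collected. We study this task when up to $c$ of $N$ accounts pool their answers and merge them arbitrarily, token by token. The watermark must leave each account's next-token distribution unchanged, and the tracer does not know that distribution. We assume that no token has probability above $1-\Delta$, and that the student repeats one of the pooled answers with conditional probability at least $\theta$. We show that tracing is possible exactly when $\theta\lceil 1/(1-\Delta)\rceil>1$. We determine the tracing capacity, over all such watermarks and all tracers, within universal constant factors for every $c\ge2$, $\Delta$ and $\theta$. For example, when $\Delta\le 1/2$, the optimal number of tokens has order $c^2\log N/\{\Delta(2\theta-1)^2\}$, whereas independent keys for the accounts require exponentially many tokens in $c$. The optimal scheme shares a small pool of Gumbel-max keys among the accounts, and its analysis rests on a fingerprinting identity that does not involve the next-token distribution.

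## 1 Introduction

A large language model (LLM) can be imitated by training a student on its answers. If the answers carry a watermark, traces of it can reappear in the student [15], and their detection can be treated as a hypothesis test [5]. A positive test does not tell the provider which customer was responsible. Moreover, collection is often spread over many accounts [6]. Their owner can submit the same prompt through each account, compare the answers, and remove duplicates or take a vote before training. This leads to the question of this article: *how many tokens of a student are needed to identify one of the accounts that taught it?*

Two lines of work bear on the question. Unbiased watermarks, such as Gumbel-max [1], correlate the sampled token with a secret key while preserving its distribution. They can be detected without the model, through statistics whose null law is known [12]. Fingerprinting codes resist collusion: in the binary case, length of order $c^2\log N$ is necessary and sufficient to identify one of $c$ colluders among $N$ users [18]. However, a fingerprinting code chooses its symbols freely, and its tracer can read them. An unbiased watermark must sample from a prescribed distribution, which may be nearly deterministic and is hidden from the tracer.

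We determine the optimal rate under all of these constraints together. There are four main findings.

First, we locate the boundary of feasibility. Let $1-\Delta$ bound the largest next-token probability, let $K=\lceil1/(1-\Delta)\rceil$, and let $\theta$ bound from below the probability that the student repeats an answer given to the coalition. Tracing is possible if and only if $\theta K>1$. The boundary does not depend on the size of the coalition.

Second, we give an explicit rate $r=r(c,\Delta,\theta)$ such that the optimal number of tokens has order $(\log N)/r$. It exhibits a transition from quadratic to linear dependence on $c$ when the min-entropy per token passes $\log(c/\theta)$. Below the transition, the usual practice of giving each account an independent key can be exponentially worse than optimal.

Third, we construct a scheme attaining this rate for every $N$. Its score has the property that the expected total score of the coalition equals the expected evidence for the presence of a watermark, however the answers are merged.

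Finally, we prove matching converses for all unbiased token-level watermarks and all tracers. They hold for finite $N$ when $\theta\le0.99$ or $K$ is bounded. In the remaining case the finite-sample bound loses a logarithmic factor, which we remove in the limit of many accounts.

The closest work is by J. Li [11], who studies distillation from several teachers with independent keys. For a student that copies a randomly selected teacher at each step, that paper obtains a cost linear in the number of teachers when the entropy is high. It leaves open whether such an entropy requirement is necessary, and how to treat students that imitate only up to a divergence. For attribution among accounts, our results establish the necessity and handle imitation in total variation. They also let the student inspect the answers before choosing, which the model of [11] excludes. Cohen, Hoover and Schoenbach [7] trace colluders using $O(c^2\log^2c\,\log N)$ approximately copied blocks of text, times a security parameter. Their watermark is undetectable, a stronger quality guarantee than ours, but tracing requires those blocks to survive. Cai, Li and Zhang [5] introduce partial inheritance and study detection for a single key and two fixed watermarks. We use their inheritance model, and their device of randomly permuting the least favorable distribution to bound all tests. For classical codes over a fixed known alphabet, the capacity is known asymptotically as $c\to\infty$ [4, 9]. To our knowledge, no earlier result determines the dependence on entropy and inheritance under token-level collusion.

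Section 2 describes the model, and Section 3 states the main theorems. Section 4 constructs the scheme, and Section 5 constructs the students behind the lower bounds. Proofs are in the appendices.

## 2 Problem Setup

Logarithms are natural, $[m]=\{1,\ldots,m\}$, and $x_+=\max(x,0)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. We write $\mathbf 1_w$ for the point mass at $w$, and $d(R,R')=\sum_w(\sqrt{R_w}-\sqrt{R'_w})^2$.

The vocabulary is $[m]$. There are $n$ distinct contexts, and the teacher's next-token prediction (NTP) distribution at context $t$ is $P_t$. As in [12], the $P_t$ are arbitrary members of
$$\mathcal P_\Delta=\{P:\max_wP_w\le1-\Delta\},\qquad 0<\Delta\le1-1/m.$$

The *provider* serves $N$ accounts. It draws a secret key $\zeta$, whose law does not depend on $P_{1:n}$, and answers account $i$ at context $t$ with
$$X_{i,t}=\mathcal S_{i,t}(P_t,\zeta).$$
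The watermark is *unbiased*, meaning that $\mathcal S_{i,t}(P,\zeta)\sim P$ for every $i$, $t$ and $P$. Answers to different accounts may be dependent. We idealize pseudorandom keys as random.

A *coalition* is a nonempty set $\mathcal C\subseteq[N]$ of at most $c$ accounts. Throughout, $c\ge2$ and $N\ge2c$. The coalition observes $X_{\mathcal C}=(X_{i,t})_{i\in\mathcal C,t\in[n]}$ and trains a student, which outputs $\omega_t$ at context $t$. A *strategy* is any conditional law of $\omega_{1:n}$ given $X_{\mathcal C}$. It may depend on $P_{1:n}$ and on the design of the watermark, but has no other access to $\zeta$.

The *tracer* sees $\zeta$ and $\omega_{1:n}$, but not $P_{1:n}$. It outputs $T\in[N]\cup\{0\}$, where $0$ means that nobody is accused. A *scheme* consists of an unbiased watermark and a tracer.

**Definition 1 (Inheritance).** Let $V_t=\{X_{i,t}:i\in\mathcal C\}$. For $\theta\in(0,1]$, a strategy is *$\theta$-inheriting* if
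$$\mathbb P(\omega_t\in V_t\mid X_{\mathcal C},\omega_{1:t-1})\ge\theta\quad\text{for all }t.$$

Equivalently, the student's conditional distribution is within total variation $1-\theta$ of some mixture of the coalition's answers. For one account, this is the partial inheritance of [5]. For $\theta=1$, it is the restricted digit model of fingerprinting. The definition covers voting, deduplication, and choices that depend on the answers at all other contexts. It also covers a coalition that uses only some of its accounts at each context. Inheritance is an assumption about the student on the $n$ contexts, and we do not claim that every training procedure satisfies it.

## 3 A Testing Framework for Attribution

### 3.1 Hypotheses and errors

For each account, the null hypothesis is $\mathcal H_{0,i}:i\notin\mathcal C$. The tracer must reject one false null and no true one.

The *type I error* is the supremum of $\mathbb P(T\notin\mathcal C\cup\{0\})$ over all strategies. The *type II error* is the supremum of $\mathbb P(T=0)$ over $\theta$-inheriting strategies. Both suprema also range over coalitions and over $P_1,\ldots,P_n\in\mathcal P_\Delta$. Thus innocent accounts are protected even when inheritance fails.

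Let $n^*(N,\alpha,\beta)$ be the smallest $n$ for which some scheme has errors at most $\alpha$ and $\beta$. The scheme may depend on $(c,\Delta,\theta)$. The *capacity* $\mathrm{Cap}(c,\Delta,\theta)$ is the supremum of $\rho>0$ such that both errors can tend to zero as $n\to\infty$ with $N=\lceil e^{\rho n}\rceil$. It is zero if there is no such $\rho$.

Define an integer $K\in\{2,\ldots,m\}$ and a number $\lambda\in(0,1]$ by
$$K=\Big\lceil\frac1{1-\Delta}\Big\rceil,\qquad 1-\Delta=\frac{1-\lambda}{K-1}+\frac\lambda K .$$

**Proposition 1 (Two obstructions).** *Consider a scheme with errors $\alpha$ and $\beta$.*

*(a) If $\theta K\le1$, then $\alpha+\beta\ge1-1/N$ for every $n$.*

*(b) If $X_{1,t},\ldots,X_{N,t}$ are independent for each $t$ and each $P_t$, then $\alpha+\beta\ge1-c/N-nKe^{-c/K}$, even when $\theta=1$.*

The student in (b) simply removes duplicate answers, and needs no knowledge of the teacher. When $c$ is much larger than $K$, efficient tracing therefore requires the answers to different accounts to be correlated.

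### 3.2 The optimal number of tokens

For positive integers $k$, put
$$r_k=\frac\theta c\Big(1-\frac1{\theta k}\Big)_+^2\log\Big(1+\frac{\theta k}c\Big),\qquad\text{and}\qquad r=(1-\lambda)r_{K-1}+\lambda r_K. \tag{1}$$
Then $r_{K-1}\le r\le r_K$, and $r>0$ if and only if $\theta K>1$.

**Theorem 1 (Achievability).** *There is a universal constant $C_0$ such that, if $\theta K>1$ and $\alpha,\beta\in(0,1)$,*
$$n^*(N,\alpha,\beta)\le\Big\lceil C_0\Big\{\frac{\log(N/(\alpha\beta))}{r}+\frac{\log(1/\beta)}\theta\Big\}\Big\rceil .$$

**Theorem 2 (Finite-sample optimality).** *There is a universal constant $C_1$ with the following property. Suppose $\theta K>1$, $\alpha,\beta\le1/4$ and $\log(N/\alpha)\ge C_1\log(2c)\log(2K)$.*

*(a) If $\theta\le0.99$ or $K=2$, then $n^*(N,\alpha,\beta)\gtrsim\log(N/\alpha)/r$.*

*(b) Otherwise, $n^*(N,\alpha,\beta)\gtrsim\log(N/\alpha)/(\ell r)$, where $\ell=\log(eK)/\log(e+K/c)$.*

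**Theorem 3 (Capacity).** *For all $c\ge2$, $m\ge2$, $\Delta\in(0,1-1/m]$ and $\theta\in(0,1]$,*
$$\mathrm{Cap}(c,\Delta,\theta)\asymp r .$$

The rate does not depend on the vocabulary size. Its main regimes are as follows.

| Regime | Order of $(\log N)/r$ |
|---|---|
| $\Delta\le1/2$ and $\theta>1/2$ | $c^2\log N/\{\Delta(2\theta-1)^2\}$ |
| $1/K<\theta\le1/(K-1)$ | $Kc^2\log N/\{\lambda(\theta K-1)^2\}$ |
| $2\le\theta(K-1)\le2c$ | $(1-\Delta)c^2\log N/\theta^2$ |
| $\theta(K-1)\ge2c$ | $c\log N/\{\theta\log(\theta K/c)\}$ |

Since $r\le\theta^2K/c^2$, tracing with $O((c/\theta)\log N)$ tokens requires
$$\log\frac1{1-\Delta}\ge\log\frac c\theta-O(1).$$
This is the entropy requirement suggested heuristically in [11, Section 6], with $\theta/c$ as the weight of one source. Here it holds for every unbiased watermark.

Our constants are not optimized. The proof gives $C_0=2\cdot10^6$, so the theorems describe rates and not practical text lengths. The type I guarantee of our scheme holds for coalitions of any size and for arbitrary $P_t$. Misspecifying $(c,\Delta,\theta)$ therefore affects only its power.

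## 4 Analysis of the Tracing Scheme

The scheme uses independent keys at different contexts. We describe one context and drop the index $t$. The tracer computes a positive statistic $E_i$ for each account, with mean one if that account is innocent.

### 4.1 Reduction to uniform distributions

An extreme point of $\mathcal P_\Delta$ has at most one coordinate strictly between $0$ and $1-\Delta$. The extreme points are therefore the permutations of
$$P^*=(\underbrace{1-\Delta,\ldots,1-\Delta}_{K-1},\lambda/K,0,\ldots,0)=(1-\lambda)\,\mathrm{Unif}[K-1]+\lambda\,\mathrm{Unif}[K];$$
see also [8, 12]. Hence each $P\in\mathcal P_\Delta$ equals $(1-\lambda)P^{(K-1)}+\lambda P^{(K)}$, where $P^{(k)}$ is a mixture of uniform distributions on sets of size $k$. The two weights do not depend on $P$, so the tracer can know which component was used.

Choose $(k,\mu)\in\{(K-1,1-\lambda),(K,\lambda)\}$ with $\mu r_k\ge r/2$. Then $\theta k>1$, and so $k\ge2$. The key contains a coin $D\sim\mathrm{Bernoulli}(\mu)$.

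- If $D=0$, all accounts receive one common sample from the other component, and $E_i=1$.
- If $D=1$, the provider draws a set $S$ of size $k$ from the mixture defining $P^{(k)}$. Every account receives a token that is marginally uniform on $S$, as specified below.

If $P\notin\mathcal P_\Delta$, all accounts receive a common sample from $P$. The watermark is thus unbiased. The tracer uses $D$ but never needs $S$.

### 4.2 Pooled keys

Suppose $\theta k<64c$. Draw $q$ independent vectors $U_1,\ldots,U_q$ uniformly from $[0,1]^m$. Let $A_j=\arg\max_{w\in S}U_{j,w}$ be the Gumbel-max token under key $j$. Independently, draw
$$v\sim\mathrm{Dirichlet}(1/2,\ldots,1/2),\qquad J_1,\ldots,J_N\mid v\ \overset{\text{i.i.d.}}\sim\ v,$$
and set $X_i=A_{J_i}$. The assignments $J_i$ form a $q$-ary Tardos code [16, 18]. Using a codeword to select watermark keys also appears in [7].

Let $f$ and $\bar F$ be the density and survival function of $\mathrm{Beta}(1/2,(q-1)/2)$, which is the law of each $v_j$. Given the student's token $\omega$, define
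$$W_j=U_{j,\omega}^{\,k-1},\qquad \varphi(x)=\frac{\bar F(x)+a\,\mathbf 1\{x\le1-\eta\}}{x(1-x)f(x)},$$
$$s_i=\sum_{j=1}^qW_j\,\varphi(v_j)\big(\mathbf 1\{J_i=j\}-v_j\big),\qquad E_i=1+\tau s_i,\qquad\tau=\frac1{48c\sigma^2}.$$
With $\gamma=\theta k-1$, the parameters are as follows.

| Range | $q$ | $a$ | $\eta$ | $\sigma^2$ |
|---|---|---|---|---|
| $1<\theta k<8$ | $2$ | $6/\gamma$ | $\gamma/(20c)$ | $(41/\gamma)^2$ |
| $8\le\theta k<64c$ | $\min(c,\lfloor\theta k/4\rfloor)$ | $0$ | $0$ | $20/q$ |

**Proposition 2 (Moments of the scores).** *Condition on $D=1$ and on $S$. Let $\omega$ be any randomized function of $(X_i)_{i\in\mathcal C}$. Put $H=\sum_j\mathbb EW_j$ and $g_j(x)=\mathbb E(W_j\mid v_j=x)$. Then each $g_j$ is a polynomial, and*

*(a)* $\displaystyle\ \mathbb E\sum_{i\in\mathcal C}s_i=H-\frac qk+a\sum_{j=1}^q\Big\{g_j(1-\eta)-\frac1k\Big\}$;

*(b)* $\displaystyle\ \mathbb E\sum_{i\in\mathcal C}s_i^2\le6c\sigma^2H$.

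For a token independent of the keys, $H=q/k$. When $a=0$, part (a) therefore says that the coalition's expected score is exactly the expected excess of an ordinary watermark statistic. The proof applies the derivative identity for Tardos codes (see, e.g., [17]) with the weight $\bar F$.

The term involving $a$ adds weight to contexts where the coalition is unanimous, which lets us reach the boundary $\theta k=1$. Both moments scale with $H$, so the student cannot inflate the variance of the scores without raising their mean.

### 4.3 Separate keys

Suppose $\theta k\ge64c$. Give each account its own uniform vector $U_i\in[0,1]^m$, and set $X_i=\arg\max_{w\in S}U_{i,w}$. Define
$$L=\frac{\theta k}{4c},\qquad Y_i=\mathbf 1\{U_{i,\omega}>1-1/k\},\qquad E_i=\frac{L^{Y_i}}{1+(L-1)/k}.$$
This is a tail-count statistic of the kind analyzed for token mixing in [11, Theorem 9].

### 4.4 Rejection rule

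The tracer computes $M_i=\prod_{t=1}^nE_{i,t}$, a product analogous to the likelihood ratio decoder of [10]. It accuses an account with the largest $M_i$ if that value is at least $N/\alpha$, and otherwise outputs $0$. The next result controls its power.

**Proposition 3 (Evidence from one context).** *Condition on $D=1$. Let $\omega$ be any randomized function of $(X_i)_{i\in\mathcal C}$ that lies in $V$ with conditional probability at least $\theta$.*

*(a) (Pooled keys). We have $E_i\ge1/2$ for all $i$, and $\mathbb E\prod_{i\in\mathcal C}E_i^{-1/|\mathcal C|}\le1-10^{-6}r_k$.*

*(b) (Separate keys). We have $\mathbb E\prod_{i\in\mathcal C}E_i^{-1/\log L}\le1-\theta/6$.*

## 5 Analysis of Least Favorable Students

### 5.1 Removing one account

If the other members can imitate the student without account $i$, then accusing $i$ risks a type I error. This principle underlies the converses in [3, 18]. We need a version that allows a prior on the NTP distributions.

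Let $\pi_1,\ldots,\pi_n$ be i.i.d. parameters, independent of $\zeta$, with $\pi_t$ determining $P_t\in\mathcal P_\Delta$. Call a strategy *memoryless* if it draws each $\omega_t$ using only $\pi_t$, the answers at context $t$, and fresh randomness.

Assign a memoryless strategy to each set of $c$ or $c-1$ accounts, such that those of size $c$ are $\theta$-inheriting. For $|\mathcal C|=c$ and $i\in\mathcal C$, let $\bar R_t$ and $\bar R_t^i$ be the laws of $\omega_t$ given $\zeta$ under the strategies of $\mathcal C$ and $\mathcal C\setminus\{i\}$. These laws are averaged over $\pi_t$.

**Proposition 4 (Leave-one-out bound).** *Suppose that, for all $t$, $\mathcal C$ and $i\in\mathcal C$,*
$$\bar R_t\le B\bar R^i_t,\qquad d(\bar R_t,\bar R_t^i)\le h_t(\zeta,\mathcal C),\qquad\mathbb E_\zeta h_t(\zeta,\mathcal C)\le h,$$
*where $B\ge e$ and $h>0$. If the scheme has errors at most $\alpha,\beta\le1/4$, and $\log(N/\alpha)\ge4\log(16c)\log B$, then*
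$$n\ge\frac{\log(N/\alpha)}{88\,h\log B}.$$

The same $h_t$ must serve all members of the coalition, because the provider might concentrate the watermark on a few accounts.

### 5.2 Three students

Let $x_w$ be the number of members who receive token $w$, divided by $c$. Each student draws $\omega$ from a distribution $R(x)$.

*Student 1* is used when $\theta\le0.99$ and $\theta(K-1)\ge1.1$. The NTP distribution is $u=\mathrm{Unif}[K]$, and
$$R(x)=(1-\theta)u+\theta x. \tag{2}$$

*Student 2* is used when $\theta\le0.99$ and $\theta(K-1)<1.1$. The NTP distribution is a uniformly random permutation $\pi$ of $P^*$, as in [5]. Let $\mathcal M=\pi([K-1])$ be the set of major tokens, $z=\pi(K)$ the minor token, and $u=\mathrm{Unif}(\mathcal M)$. Put
$$\gamma_1=(\theta(K-1)-1)_+,\quad\gamma_2=\theta K-1,\quad\delta=\min(\theta,\gamma_2),\quad\kappa=\frac{4\gamma_1}{K-1},$$
and $\psi(y)=\min\{1,(4y-1)_+\}$. The student uses
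$$R(x)=(1-\theta+\delta)u+(\theta-\delta)\mathbf 1_z+\delta\psi(x_z)(\mathbf 1_z-u)+\kappa\sum_{w\in\mathcal M}x_w(\mathbf 1_w-u). \tag{3}$$
It raises the probability of the minor token only when more than a quarter of the coalition receives that token. Unbiasedness makes this event rare, which produces the factor $\lambda$ in (1).

*Student 3* is used when $\theta>0.99$. The NTP distribution is $P^*$. With $b_w=1/(4K)$ for $w<K$ and $b_K=1/2$, the student uses
$$R_w(x)\propto\big(\sqrt{x_w}-\sqrt{b_w}\big)_+^2,\qquad w\in[K]. \tag{4}$$

These three students prove Theorem 2. To remove the factor $\ell$ from the capacity, we use one further bound. It is a weak form of Moulin's converse for classical fingerprinting [13], and we include a proof to keep the article self-contained.

**Proposition 5 (Complete inheritance).** *For every $\theta$, $\mathrm{Cap}(c,\Delta,\theta)\le(2/c)\log(1+2K/c)$.*

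## Appendix A. Proof of Proposition 1

Take $P_t=\mathrm{Unif}[K]\in\mathcal P_\Delta$ for all $t$. Let $\omega^\circ$ be uniform on $[K]^n$ and independent of $\zeta$, and put $T^\circ=T(\zeta,\omega^\circ)$. Every $\theta$-inheriting strategy satisfies $\mathbb P(T\in\mathcal C)\ge1-\alpha-\beta$.

(a) If $\theta K\le1$, then outputting $\omega^\circ$ is $\theta$-inheriting for every coalition. Some account $i$ has $\mathbb P(T^\circ=i)\le1/N$. Take $\mathcal C=\{i\}$.

(b) Choose $\mathcal C$ of size $c$ with $\mathbb P(T^\circ\in\mathcal C)\le c/N$, and let the student draw $\omega_t$ uniformly from $V_t$. By independence, $\mathbb P(V_t\ne[K])\le K(1-1/K)^c\le Ke^{-c/K}$. Keeping $\zeta$ fixed, we can couple the student's text with $\omega^\circ$ so that they agree whenever every $V_t$ equals $[K]$. Hence $\mathbb P(T\in\mathcal C)\le c/N+nKe^{-c/K}$. ∎

## Appendix B. Proofs for the Tracing Scheme in Section 4

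Write $c'=|\mathcal C|\le c$. In both rows of the parameter table, $2\le q\le c$.

### B.1 Two supporting lemmas

**Lemma 1.** *For $x\in(0,1)$, $\varphi(x)^2x(1-x)\le\sigma^2$. Moreover, $\tau s_i\ge-1/2$ always.*

*Proof.* Substituting $x=\sin^2y$ and using $\cos z\le\cos y\cos(z-y)$ for $y\le z\le\pi/2$, we obtain
$$\frac{\bar F(x)}{\sqrt{x(1-x)}f(x)}=2\int_y^{\pi/2}\Big(\frac{\cos z}{\cos y}\Big)^{q-2}dz\le2\int_0^{\pi/2}\cos^{q-2}z\,dz\le\pi\sqrt{2/q}.$$
The last step is an equality for $q=2$, and follows from $\cos z\le e^{-z^2/2}$ for $q\ge3$. Since $2\pi^2<20$, the first claim holds in the second row of the table. In the first row, $f(x)=1/\{\pi\sqrt{x(1-x)}\}$ and $\gamma<7$, so $\varphi(x)\sqrt{x(1-x)}\le\pi(1+6/\gamma)\le41/\gamma$.

Next, bounding $z^{-1/2}$ by $x^{-1/2}$ in $\bar F(x)=\int_x^1f(z)\,dz$ gives $\bar F(x)\le2(1-x)f(x)/(q-1)$. In the second row, therefore,
$$-s_i\le\sum_jv_j\varphi(v_j)\le\frac{2q}{q-1}\le4.$$
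In the first row, $-s_i\le4+2a\pi/\sqrt\eta\le4+\sigma/\sqrt\eta$. In both rows $c\sigma^2\ge20$, so $4\tau\le1/4$. In the first row we also have $\tau\sigma/\sqrt\eta=\sqrt{20\gamma/c}/(48\cdot41)\le1/4$. ∎

**Lemma 2.** *Condition on $S$, $A_{1:q}$, $(J_i)_{i\in\mathcal C}$ and $\omega$. The mean of $W_j$ is $k/(2k-1)$ if $\omega=A_j$, and is at least $1/(2k-1)$ otherwise.*

*Proof.* Given the other conditioning variables, $\omega$ is independent of $U_{1:q}$. If $\omega=A_j$, then $U_{j,\omega}$ is the maximum of $k$ uniform variables, and the mean is $\int_0^1ky^{2k-2}dy=k/(2k-1)$. If $\omega\notin S$, the mean is $1/k$. If $\omega\in S\setminus\{A_j\}$, symmetry and $\mathbb EU_{j,w}^{k-1}=1/k$ give the mean
$$\frac{1/k-1/(2k-1)}{1-1/k}=\frac1{2k-1}.\qquad∎$$

### B.2 Proof of Proposition 2

(a) Fix $j$ and let $\mathcal C_j=\{i\in\mathcal C:J_i=j\}$. For a Dirichlet vector, $(v_l/(1-v_j))_{l\ne j}$ is independent of $v_j$. Hence the coalition's assignments, and therefore $W_j$, are independent of $v_j$ given $\mathcal C_j$. With $G(\mathcal B)=\mathbb E(W_j\mid\mathcal C_j=\mathcal B)$,
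$$g_j(x)=\sum_{\mathcal B\subseteq\mathcal C}G(\mathcal B)\,x^{|\mathcal B|}(1-x)^{c'-|\mathcal B|}. \tag{5}$$
Differentiation gives
$$\mathbb E\{W_j(|\mathcal C_j|-c'v_j)\mid v_j=x\}=x(1-x)g_j'(x).$$
The contribution of key $j$ to $\mathbb E\sum_{i\in\mathcal C}s_i$ is thus
$$\int_0^1\big(\bar F(x)+a\mathbf 1\{x\le1-\eta\}\big)g_j'(x)\,dx=\mathbb EW_j-g_j(0)+a\{g_j(1-\eta)-g_j(0)\}.$$
If $\mathcal C_j$ is empty, then $\omega$ is independent of $U_j$. So $g_j(0)=1/k$, and summing over $j$ proves (a).

(b) The score $s_i$ is the difference of the two nonnegative quantities $W_{J_i}\varphi(v_{J_i})(1-v_{J_i})$ and $\sum_{j\ne J_i}W_j\varphi(v_j)v_j$. Its square is at most the sum of their squares. By Cauchy–Schwarz, $0\le W_j\le1$ and Lemma 1,
$$s_i^2\le\sigma^2\Big(\frac{W_{J_i}}{v_{J_i}}+\sum_{j\ne J_i}\frac{W_j}{1-v_j}\Big).$$
With $n_j=|\mathcal C_j|$, it follows that
$$\sum_{i\in\mathcal C}s_i^2\le\sigma^2\sum_jW_j\Big(\frac{n_j}{v_j}+\frac{c'-n_j}{1-v_j}\Big).$$
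Given $(J_i)_{i\in\mathcal C}$, $U_{1:q}$ and $\omega$, the law of $v_j$ is $\mathrm{Beta}(n_j+1/2,\ c'-n_j+(q-1)/2)$. When their numerators are nonzero, the two fractions have conditional means
$$\frac{n_j\,(c'+q/2-1)}{n_j-1/2}\qquad\text{and}\qquad\frac{(c'-n_j)(c'+q/2-1)}{c'-n_j+(q-3)/2}.$$
Each is at most $2c'+q\le3c$, which proves (b). ∎

### B.3 Proof of Proposition 3

We condition on $S$ throughout.

(a) Lemma 1 gives $E_i\ge1/2$. With probability at least $\theta$, $\omega$ equals some $A_j$, so Lemma 2 gives $H\ge\theta/2$. We claim that
$$\mathbb E\sum_{i\in\mathcal C}s_i\ge H/2. \tag{6}$$
If $\theta k\ge8$, then $q/k\le\theta/4\le H/2$, and (6) follows from Proposition 2(a).

Suppose $\theta k<8$. On the event $\mathcal C_j=\mathcal C$, we have $V=\{A_j\}$. Lemma 2 then yields
$$G(\mathcal C)\ge\frac{1+(k-1)\theta}{2k-1}=\frac1k+\frac{(k-1)\gamma}{k(2k-1)}\ge\frac{1+\gamma/3}k.$$
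Keeping only this term in (5), and using $\gamma<7$,
$$g_j(1-\eta)\ge(1-c\eta)G(\mathcal C)\ge\frac{(1-\gamma/20)(1+\gamma/3)}k\ge\frac{1+\gamma/6}k.$$
By Proposition 2(a), the left side of (6) is at least $H-2/k+2a\gamma/(6k)=H$. This proves the claim.

For $y\ge-1/2$, we have $(1+y)^{-1}\le1-y+2y^2$. The arithmetic–geometric mean inequality, (6) and Proposition 2(b) now give
$$\mathbb E\prod_{i\in\mathcal C}E_i^{-1/c'}\le\frac1{c'}\sum_{i\in\mathcal C}\mathbb EE_i^{-1}\le1-\frac{\tau H/2-12c\tau^2\sigma^2H}{c'}=1-\frac{\tau H}{4c'}\le1-\frac\theta{384c^2\sigma^2}.$$
In the first row of the table, $r_k\le\theta\gamma^2/c^2$ and $384\cdot41^2<10^6$. In the second row, $r_k\le\theta^2k/c^2$, $q\ge\theta k/64$ and $384\cdot20\cdot64<10^6$. This proves (a).

(b) Given the coalition's answers and $\omega=X_i$, we have $Y_i=1$ with probability $1-(1-1/k)^k\ge1/2$. So some member has $Y_i=1$ with probability at least $\theta/2$. Since $L\ge16$ and $cL/k=\theta/4$,
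$$\mathbb E\prod_{i\in\mathcal C}E_i^{-1/\log L}\le\exp\Big(\frac\theta{4\log16}\Big)\Big\{1-\frac{(1-e^{-1})\theta}2\Big\}\le e^{-\theta/5}\le1-\frac\theta6.\qquad∎$$

### B.4 Proof of Theorem 1

*Type I error.* Let $i\notin\mathcal C$. Condition on $\omega_{1:n}$ and on the whole key except the part private to account $i$. That part is $(J_{i,t})_t$ for pooled keys and $(U_{i,t})_t$ for separate keys. The $E_{i,t}$ are then independent and positive, with mean one. Thus $\mathbb EM_i=1$ and $\mathbb P(M_i\ge N/\alpha)\le\alpha/N$. A union bound gives type I error at most $\alpha$.

*Type II error.* Let $s=1/c'$ for pooled keys and $s=1/\log L$ for separate keys. For an answer vector $\mathbf x$ at context $t$ and a fixed token $w$, let $\Phi_t(\mathbf x,w)$ be the conditional mean of $\prod_{i\in\mathcal C}E_{i,t}^{-s}$, evaluated at $w$, given $X_{\mathcal C,t}=\mathbf x$. Let $\Phi_t^*(\mathbf x)$ be the maximum of $\sum_wQ_w\Phi_t(\mathbf x,w)$ over distributions $Q$ that put mass at least $\theta$ on the entries of $\mathbf x$.

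Given $X_{\mathcal C}$, the keys of different contexts are independent of one another and of $\omega_{1:n}$. Integrating out $\omega_n,\ldots,\omega_1$ in turn and applying Definition 1,
$$\mathbb E\prod_{i\in\mathcal C}M_i^{-s}=\mathbb E\prod_t\Phi_t(X_{\mathcal C,t},\omega_t)\le\mathbb E\prod_t\Phi_t^*(X_{\mathcal C,t})=\prod_t\mathbb E\Phi_t^*(X_{\mathcal C,t}).$$
The maximizing $Q$ defines a rule to which Proposition 3 applies. Since $E_{i,t}=1$ when $D_t=0$, each factor is at most $1-10^{-6}\mu r_k$ for pooled keys, and at most $1-\mu\theta/6$ for separate keys.

If $T=0$, then every $M_i$ is below $N/\alpha$. For pooled keys, Markov's inequality gives
$$\mathbb P(T=0)\le(N/\alpha)\exp\{-nr/(2\cdot10^6)\},$$
which is at most $\beta$ for the stated $n$. For separate keys, it gives
$$\mathbb P(T=0)\le(N/\alpha)^{c/\log L}e^{-n\mu\theta/6}.$$
In this case $r_k\le(\theta/c)\log(1+4L)\le(2\theta/c)\log L$. Also $\theta K\ge128$, so $r_{K-1}\ge r_K/2$ and $\mu\ge r/(2r_k)\ge1/4$. The bound is therefore at most $\beta$ once $n\ge24\log(N/\alpha)/r+24\log(1/\beta)/\theta$. ∎

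## Appendix C. Proofs for the Lower Bounds in Section 5

### C.1 Proof of Proposition 4

Put $s=1/\log B\le1$. For $0\le y\le B$,
$$y^{1+s}-1-(1+s)(y-1)\le11(\sqrt y-1)^2.$$
Indeed, for $y\le4$, the inequality $y^s\le1+s(y-1)$ bounds the left side by $(y-1)^2\le9(\sqrt y-1)^2$. For $4<y\le B$, the left side is at most $ey\le4e(\sqrt y-1)^2$.

Take $y=\bar R_t/\bar R_t^i$ and integrate against $\bar R^i_t$. This gives $\mathbb E_{\bar R_t}(\bar R_t/\bar R_t^i)^s\le1+11h_t$.

Let $\mathcal C$ be a uniformly random set of $c$ accounts. By Markov's inequality, $\sum_th_t\le4nh$ with probability at least $3/4$. Fix such a pair $(\zeta,\mathcal C)$, and put $\Gamma=\{44nh+\log(8c)\}\log B$. Given $\zeta$, the outputs are independent across contexts. Hence, for each $i\in\mathcal C$, the likelihood ratio of $\prod_t\bar R_t$ to $\prod_t\bar R_t^i$ exceeds $e^\Gamma$ with probability at most $e^{44nh-s\Gamma}=1/(8c)$ under the former law. Changing measure,
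$$\frac12\le\mathbb P(T\in\mathcal C)\le\frac14+\frac18+e^\Gamma\,\mathbb E_{\mathcal C}\sum_{i\in\mathcal C}\mathbb P_{\mathcal C\setminus\{i\}}(T=i).$$
For a uniformly chosen member $i$, the law of $i$ given $\mathcal C\setminus\{i\}$ is uniform on the other $N-c+1$ accounts. The type I guarantee therefore bounds the last expectation by $c\alpha/(N-c+1)\le2c\alpha/N$. It follows that $\Gamma\ge\log(N/\alpha)-\log(16c)$, and so
$$44nh\log B\ge\log(N/\alpha)-2\log(16c)\log B\ge\tfrac12\log(N/\alpha).\qquad∎$$

### C.2 Proof of Theorem 2

Write $x^i=x-\mathbf 1_{X_i}/c$, which depends only on the answers to $\mathcal C\setminus\{i\}$. We use the standard bounds $d(R,R')\le\|R-R'\|_1$ and $d(R,R')\le\sum_w(R_w-R'_w)^2/R'_w$. In every case below, $\log B\lesssim\log(2K)$, so the condition on $N$ in Proposition 4 holds when $C_1$ is large enough.

**Case 1: $\theta\le0.99$ and $\theta(K-1)\ge1.1$.** Student (2) is $\theta$-inheriting. Let the smaller coalition use $R^i=R(x^i+u/c)$. Then $R^i\ge u/100$ and $R-R^i=(\theta/c)(\mathbf 1_{X_i}-u)$. We may take
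$$h=\min\{2\theta/c,\ 100\theta^2K/c^2\},\qquad B=e+100\theta K/c.$$
Thus $h\log B\lesssim(\theta/c)\log(1+\theta K/c)\lesssim r_{K-1}\le r$.

**Case 2: $\theta\le0.99$ and $\theta(K-1)<1.1$.** We first check that (3) is a distribution. If $\kappa>0$, then $K\ge3$, $\theta<0.55$, $\kappa<0.2$ and $\kappa/4\le\theta/2$. For any nonnegative $x$ of total mass at most one, the entries of (3) sum to one, and
$$R(x)\ge(1-\theta-\kappa)u\ge u/100. \tag{7}$$

Next we check inheritance. If $x_z\ge1/2$, then $z\in V$ and $R_z=\theta$. Otherwise, $V$ contains $j\ge1$ major tokens with total frequency above $1/2$. The first term of (3) gives each major token mass $\theta-\kappa/4$. Each remaining term gives nonnegative mass to $V$, since $\psi(x_z)>0$ implies $z\in V$. This suffices if $j\ge2$ or $\kappa=0$. If $j=1$ and $\kappa>0$, the last term adds at least $(\kappa/2)\{1-1/(K-1)\}\ge\kappa/4$. In all cases $R(V)\ge\theta$.

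Let the smaller coalition use $R^i=R(x^i)$. Fix $\zeta$ and average over $\pi$. For every token $w$,
$$\mathbb Eu_w=\mathbb P(z=w)=1/m,\qquad\mathbb P(w\in\mathcal M)=(K-1)/m.$$
By (7), $\bar R^i_w\ge1/(100m)$. Moreover, $\bar R-\bar R^i=\Xi_1+\Xi_2$, where
$$\Xi_1=\delta\,\mathbb E_\pi\big[\{\psi(x_z)-\psi(x^i_z)\}(\mathbf 1_z-u)\big],\qquad \Xi_2=\frac\kappa c\,\mathbb E_\pi\big[\mathbf 1\{X_i\in\mathcal M\}(\mathbf 1_{X_i}-u)\big].$$
Put $p(\zeta)=\mathbb P(x_z>1/4\mid\zeta)$. Since $0\le\psi(x_z)-\psi(x_z^i)\le(4/c)\mathbf 1\{x_z>1/4\}$,
$$\|\Xi_1\|_\infty\le\frac{4\delta}{cm},\quad\|\Xi_1\|_1\le\frac{8\delta p(\zeta)}c,\quad\|\Xi_2\|_\infty\le\frac{4\gamma_1}{cm},\quad\|\Xi_2\|_1\le\frac{8\gamma_1}{c(K-1)}.$$
We may therefore take $B=221$. Using $\|\Xi\|_2^2\le\|\Xi\|_\infty\|\Xi\|_1$, we also get
$$d(\bar R,\bar R^i)\le200m\big(\|\Xi_1\|_2^2+\|\Xi_2\|_2^2\big)\le\frac{6400}{c^2}\Big\{\delta^2p(\zeta)+\frac{\gamma_1^2}{K-1}\Big\}.$$
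The right side does not depend on $i$, and we take it as $h_t$.

Unbiasedness gives $\mathbb Ex_z=\lambda/K$, so $\mathbb Ep(\zeta)\le4\lambda/K$. Since $\delta\le\gamma_2$, $\gamma_1\le\gamma_2$ and $1<\theta K\le2.1$,
$$h\lesssim\frac{\lambda\gamma_2^2+\gamma_1^2}{Kc^2}\lesssim\frac{\theta\{(1-\lambda)\gamma_1^2+\lambda\gamma_2^2\}}{c^2}\lesssim r .$$

**Case 3: $\theta>0.99$.** Let $y_w(x)=(\sqrt{x_w}-\sqrt{b_w})_+$. Since $\sum_wb_w\le3/4$, we have $\|y(x)\|_2\ge1-\sqrt{3/4}\ge1/8$. So (4) is well defined. It is supported on $V$, and hence is $\theta$-inheriting.

Let the smaller coalition replace the missing answer by a uniform token:
$$R^i=\frac1K\sum_{w\in[K]}R(x^i+\mathbf 1_w/c).$$
One of these terms is $R(x)$, so we may take $B=eK$.

Replacing one answer changes at most two coordinates of $y$, each by at most $\min(\sqrt K/c,1/\sqrt c)$. The normalized vectors $y/\|y\|_2$ and $y'/\|y'\|_2$ differ in norm by at most $2\|y-y'\|_2/\|y\|_2$. By convexity of $d$,
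$$d(R,R^i)\le512\min(K/c^2,1/c). \tag{8}$$
If $K\ge3$, then $r\ge r_{K-1}\gtrsim c^{-1}\log(1+K/c)$, and (8) gives $h\log B\lesssim\ell r$.

If $K=2$, then $R=R^i=\mathbf 1_1$ unless $x_2+1/c>1/2$. Since $cx_2$ is an integer and $c\ge2$, this event implies $x_2\ge1/4$. By unbiasedness, its probability is at most $4\Delta$. Hence $h\log B\lesssim\Delta/c^2\lesssim2\Delta r_2=r$.

Proposition 4 now gives the stated bound in each case. ∎

### C.3 Proof of Proposition 5

Fix $c$ and $K$, take $P_t=\mathrm{Unif}[K]$, and put $\Lambda=\log(1+2K/c)$. Suppose both errors vanish with $N=\lceil e^{\rho n}\rceil$ and $\rho>2\Lambda/c$. Let $I_1,\ldots,I_c$ be independent uniform accounts, and write $\xi_{j,t}=X_{I_j,t}$. Fix a small $\epsilon>0$.

**Step 1: some mixture exposes every member.** Let $Z_1,\ldots,Z_n$ be independent and uniform on $[0,1]$. For a probability vector $p$ on $[c]$, cut $[0,1]$ into consecutive intervals of lengths $p_1,\ldots,p_c$. Set $\omega_t^p=\xi_{j,t}$ when $Z_t$ lies in interval $j$. This is a $1$-inheriting strategy of the coalition $\{I_j:p_j>0\}$.

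Fix a triangulation of the simplex, independent of $n$, so fine that any two vertices of a cell select different indices on a set of measure at most $\epsilon$. With probability $1-o(1)$, the following both hold:

- at each vertex $p$, $T(\zeta,\omega^p)=I_j$ for some $j$ with $p_j>0$;
- the texts at any two vertices of a cell differ in at most $2\epsilon n$ positions.

Label each vertex with such a $j$. By Sperner's lemma, some cell carries all $c$ labels. At a vertex $p$ of that cell, all of $I_1,\ldots,I_c$ belong to
$$\mathcal L(\omega^p)=\{T(\zeta,\omega):\omega\in[K]^n\text{ differs from }\omega^p\text{ in at most }2\epsilon n\text{ positions}\}.$$
This list has size at most $e^{n\epsilon'}$, where $\epsilon'\to0$ as $\epsilon\to0$. There are finitely many vertices. To reach a contradiction, it suffices to show that, for each fixed $p$, the list contains all the $I_j$ with probability $o(1)$.

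**Step 2: decorrelating the contexts.** We use a standard conditioning argument [2, 14]. Fix $\zeta$, and let $\nu=\lceil\sqrt n\rceil$. For any positions $t_0,\ldots,t_\nu$, the chain rule for mutual information gives
$$\sum_{l=1}^\nu \mathrm I(\xi_{1,t_0};\xi_{1,t_l}\mid\xi_{1,t_1},\ldots,\xi_{1,t_{l-1}})\le\log K.$$
Averaging over independent uniform positions, we find a set $A=A(\zeta)$ of at most $\nu$ positions with
$$\frac1{n^2}\sum_{t,t'}\mathrm I(\xi_{1,t};\xi_{1,t'}\mid\xi_{1,A})\le\frac{\log K}\nu. \tag{9}$$
Let $\mathcal F$ be generated by $\zeta$ and $\xi_{1,A},\ldots,\xi_{c,A}$. Given $\mathcal F$, the accounts $I_j$ remain independent. Let $\varrho_{j,t}$ be the conditional law of $\xi_{j,t}$.

**Step 3: bounding a likelihood ratio.** The set $\mathcal G=\{j:p_j\le2/c\}$ has at least $c/2$ elements. Define
$$R_t=\sum_jp_j\mathbf 1_{\xi_{j,t}},\qquad Q_t=\sum_{j\in\mathcal G}p_j\varrho_{j,t}+\sum_{j\notin\mathcal G}p_j\mathbf 1_{\xi_{j,t}},\qquad\iota_t=\log\frac{R_t(\omega_t^p)}{Q_t(\omega_t^p)}.$$
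Given $\mathcal F$ and $(I_j)_{j\notin\mathcal G}$, the variable $R_t(w)$ has mean $Q_t(w)$ and variance at most $(2/c)Q_t(w)$. Therefore $\mathbb E(e^{\iota_t}\mid\mathcal F)\le1+2K/c$, and Jensen's inequality gives $\mathbb E(\iota_t\mid\mathcal F)\le\Lambda$. Also $\iota_t\ge\log\min\{p_j:p_j>0\}$. The conditional fourth moments of $\iota_t$ are thus bounded uniformly in $n$ and $t$.

Given $\mathcal F$, the variable $\iota_t$ is a function of $(\xi_{1,t},\ldots,\xi_{c,t},Z_t)$. For $t\ne t'$, the conditional mutual information between two such vectors is the sum of the $c$ mutual informations for the individual accounts. By Cauchy–Schwarz and Pinsker's inequality, $|\mathrm{Cov}(\iota_t,\iota_{t'}\mid\mathcal F)|$ is at most a constant, independent of $n$, times the fourth root of that sum. Now (9) and Jensen's inequality give $\mathbb E\,\mathrm{Var}(n^{-1}\sum_t\iota_t\mid\mathcal F)=o(1)$. Hence
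$$\mathbb P\Big\{\sum_t\iota_t>n(\Lambda+\epsilon)\Big\}=o(1). \tag{10}$$

**Step 4: changing measure.** Given the key and the accounts, $\omega^p$ has law $\prod_tR_t$. Suppose instead that the text were drawn from $\prod_tQ_t$. It would then be independent of $(I_j)_{j\in\mathcal G}$, given $\mathcal F$ and the other accounts.

Given $\mathcal F$, account $I_j$ is uniform on the $N_j$ accounts whose answers on $A$ equal $\xi_{j,A}$. Given $\zeta$, the $N_j$ are independent, with $\mathbb E(1/N_j\mid\zeta)\le K^\nu/N$. The list would thus contain all $I_j$, $j\in\mathcal G$, with probability at most $(K^\nu e^{n\epsilon'}/N)^{|\mathcal G|}$. By (10), the probability under the true law is at most
$$o(1)+e^{n(\Lambda+\epsilon)}\big(K^\nu e^{n\epsilon'}/N\big)^{|\mathcal G|}.$$
This tends to zero if $\epsilon$ was chosen so that $(c/2)(\rho-\epsilon')>\Lambda+\epsilon$, which contradicts Step 1. ∎

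### C.4 Proof of Theorem 3

If $\theta K\le1$, then $r=0$, and the capacity is zero by Proposition 1(a). Suppose $\theta K>1$. Theorem 1 with $\alpha=\beta=1/n$ gives $\mathrm{Cap}\ge r/C_0$. If $\theta\le0.99$ or $K=2$, Theorem 2(a) gives $\mathrm{Cap}\lesssim r$. If $\theta>0.99$ and $K\ge3$, Proposition 5 gives
$$\mathrm{Cap}\le\frac2c\log\Big(1+\frac{2K}c\Big)\lesssim r_{K-1}\le r.\qquad∎$$
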